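# Sharp complexity bounds for the Lan–Monteiro augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lan and Monteiro analyzed two inexact augmented Lagrangian (AL) methods for smooth convex minimization over a simple compact convex set under affine constraints. Both keep the penalty fixed and prescribe an objective gap for every subproblem, including a final postprocessing subproblem. They reach primal and dual accuracy $\epsilon$ in $\mathcal O(\epsilon^{-7/4})$ and $\mathcal O(\epsilon^{-1}\ell^{3/4}\log\ell)$ inner iterations, where $\ell=\log(1/\epsilon)$. We determine the least worst-case cost of these two methods over all fixed penalties, inner solvers and warm starts, when the dimension is unrestricted and a bound on a Lagrange multiplier is given. Under their summability condition on the gaps, the answers are $\Theta(\epsilon^{-8/5})$ and $\Theta(\epsilon^{-1}\ell^{1/2})$. Under their weaker pointwise condition, the answers are $\Theta(\epsilon^{-10/7})$ and $\Theta(\epsilon^{-1}\ell^{1/3})$. The lower bounds hold for randomized implementations that access the constraint matrix through matrix-vector products, even when the objective is linear.

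**Keywords:** augmented Lagrangian method, first-order method, lower complexity bound, warm start, convex programming

## 1 Introduction

We consider the convex program

$$f^*:=\min\{f(x):\mathcal A(x)=0,\ x\in X\},\tag{1}$$

where $X$ is a compact convex set onto which we can project, $f$ is convex with Lipschitz gradient on $X$, and $\mathcal A$ is affine. The AL method of Hestenes [6] and Powell [13] approximately solves the subproblems

$$d_\rho(\lambda_k):=\min_{x\in X}\Big\{\mathcal L_\rho(x,\lambda_k):=f(x)+\langle\lambda_k,\mathcal A(x)\rangle+\frac\rho2\|\mathcal A(x)\|^2\Big\}.$$

We call a sequence $x_0,x_1,\ldots$ in $X$ a *trajectory*. Its multipliers and *gaps* are

$$\lambda_0=0,\qquad \lambda_{k+1}=\lambda_k+\rho\mathcal A(x_k),\qquad g_k:=\mathcal L_\rho(x_k,\lambda_k)-d_\rho(\lambda_k).\tag{2}$$

Lan and Monteiro [7] studied two methods of this kind. Their I-AL method generates a trajectory with small gaps until the constraint residual is small, and then solves the last subproblem more accurately. Their modified method does the same after adding a strongly convex term to $f$. They bound the total work by summing bounds for the individual subproblems, and note that their analysis of the first method gains nothing from warm starts.

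Later work changed the method. Xu [18] obtained $\mathcal O(\epsilon^{-4/3})$ for a related primal-dual criterion. Lu and Zhou [9] and Burns and Liang [3] obtained $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ with proximal terms. Sujanani, Ghadimi and Wolkowicz [16], who survey further results, attain $\mathcal O(\epsilon^{-1})$ by testing subproblems for stationarity instead of objective gap. General lower bounds for affinely constrained problems, such as those of Ouyang and Xu [12], also have order $\epsilon^{-1}$. These results do not say whether the excess over $\epsilon^{-1}$ in [7] comes from the analysis, from the inner solver, or from the methods themselves.

We show that part of the excess belongs to the methods, and we determine that part exactly. With both tolerances equal to $\epsilon$, the best fixed penalty and the best implementation give the following orders.

| | Bound in [7] | Exact order, summable gaps | Exact order, pointwise gaps |
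|---|---|---|---|
| I-AL | $\epsilon^{-7/4}$ | $\epsilon^{-8/5}$ | $\epsilon^{-10/7}$ |
| Modified I-AL | $\epsilon^{-1}\ell^{3/4}\log\ell$ | $\epsilon^{-1}\ell^{1/2}$ | $\epsilon^{-1}\ell^{1/3}$ |

The difficulty in the lower bounds is that all subproblems share their data, so work spent on one may help with the others. We construct an instance in which one scalar multiplier acts as a clock. As it advances, the subproblems call for the solution of one linear system with many different right-hand sides. A determinant inequality shows that this work cannot be shared. For the upper bounds, we solve one subproblem with penalty $m\rho$ and use its solution for $m$ consecutive outer iterations, choosing $m$ adaptively.

Section 2 describes the inner solver. Section 3 states the methods and the main results. Section 4 develops the technical tools, Section 5 proves the main results, and Section 6 contains concluding remarks.

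### 1.1 Notation and terminology

Vector norms are Euclidean, and matrix norms are spectral unless stated otherwise. The linear part of $\mathcal A$ is $\mathcal A_0$, and $\mathcal N_X$ is the normal cone of $X$. We write $d:=d_0$ and

$$\mathcal G(x,\lambda):=\mathcal L_0(x,\lambda)-d(\lambda).$$

This function is nonnegative on $X$ and convex in $\lambda$. A Lagrange multiplier is a vector $\lambda^*$ with $d(\lambda^*)=f^*$. The numbers $L$, $\alpha$ and $D$ are given bounds on the Lipschitz constant of $\nabla f$, on $\|\mathcal A_0\|$ and on the diameter of $X$. We put $M_\rho:=L+\rho\alpha^2$.

By Lemma 5 and Propositions 6 and 7 of [7], the gradient $\nabla d_\rho$ is $1/\rho$-Lipschitz, vanishes at Lagrange multipliers, and satisfies

$$\|\mathcal A(x_k)-\nabla d_\rho(\lambda_k)\|\le\sqrt{2g_k/\rho}.\tag{3}$$

## 2 The inner solver

Let $\phi$ be convex with $M$-Lipschitz gradient on $X$, and let $z^*$ minimize it over $X$. From $z\in X$, Nesterov's method [10] reaches objective gap at most $2M\|z-z^*\|^2/j^2$ in $j$ iterations. The next lemma is a version of the accumulative regularization of Lan, Ouyang and Zhang [8]; see also [1, 16].

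**Lemma 1** *Given $z\in X$ and $\tau>0$, one can compute $x\in X$ and $v\in\nabla\phi(x)+\mathcal N_X(x)$ with $\|v\|\le10\tau\|z-z^*\|$ in $\mathcal O(1+\sqrt{M/\tau})$ iterations.*

*Proof.* Put $r=\|z-z^*\|$ and $\tau_i=2^i\tau$, and let $I\ge1$ be the first index with $\tau_I\ge M$. Starting from $\phi_0=\phi$, $z_0=z$ and $z_0^*=z^*$, define $\phi_i=\phi_{i-1}+\frac{\tau_i}2\|\cdot-z_{i-1}\|^2$, with minimizer $z_i^*$. In $\mathcal O(1+\sqrt{M/\tau_i})$ iterations from $z_{i-1}$, compute $z_i$ with

$$\phi_i(z_i)-\phi_i(z_i^*)\le\tau_i\|z_{i-1}-z_i^*\|^2/32.$$

These costs sum to the stated bound. Comparing $\phi_i(z_i^*)$ with $\phi_i(z_{i-1}^*)$ gives $\|z_{i-1}-z_i^*\|\le\|z_{i-1}-z_{i-1}^*\|$. Strong convexity and induction then give $\|z_i-z_i^*\|\le4^{-i}r$ and $\|z_i-z_{i-1}\|\le5\cdot4^{-i}r$.

Let $x$ be the projected gradient step for $\phi_I$ from $z_I$ with stepsize $1/(3\tau_I)$. It decreases $\phi_I$ by at least $\frac32\tau_I\|x-z_I\|^2$, so $\|x-z_I\|\le4^{-I}r$. The vector

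$$v'=3\tau_I(z_I-x)+\nabla\phi_I(x)-\nabla\phi_I(z_I)$$

lies in $\nabla\phi_I(x)+\mathcal N_X(x)$ and has norm at most $3\tau r$. Since $\|x-z_{i-1}\|\le7\cdot4^{-i}r$, we may take $v=v'-\sum_{i=1}^I\tau_i(x-z_{i-1})$. ∎

**Corollary 2** *Given $h,\delta>0$, a vector $\lambda$ and a starting point $z\in X$, there is a procedure $\mathrm{Solve}(h,\lambda,z)$ that returns $x\in X$ with*

$$\mathcal L_h(x,\lambda)-d_h(\lambda)\le\mathcal G(x,\lambda+h\mathcal A(x))\le\delta.\tag{4}$$

*The first inequality holds for every $x\in X$. The procedure can be implemented:*

*a) in $\mathcal O(1+D\sqrt{M_h/\delta})$ iterations;*

*b) if $f$ is $\gamma$-strongly convex, in $\mathcal O(\log(2+\gamma\|z-z^*\|^2/\delta))$ rounds of $\mathcal O(\sqrt{M_h/\gamma})$ iterations each, where $z^*$ minimizes $\mathcal L_h(\cdot,\lambda)$ over $X$.*

*Proof.* Put $u=\mathcal A(x)$. The first inequality follows from

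$$\mathcal L_h(y,\lambda)=\mathcal L_0(y,\lambda+hu)+\tfrac h2\|\mathcal A(y)-u\|^2-\tfrac h2\|u\|^2.$$

Apply Lemma 1 to $\phi=\mathcal L_h(\cdot,\lambda)$. Since $\nabla\phi(x)=\nabla_x\mathcal L_0(x,\lambda+hu)$, we have $\mathcal G(x,\lambda+hu)\le D\|v\|$. Taking $\tau=\delta/(10D^2)$ proves a).

In case b), we have $\mathcal G(x,\lambda+hu)\le\|v\|^2/(2\gamma)$. Each round applies Lemma 1 with $\tau=\gamma$ and stops if $\|v\|^2\le2\gamma\delta$. Otherwise it uses Nesterov's method to replace $z$ by a point at most half as far from $z^*$. ∎

## 3 The algorithms and main results

Subsection 3.1 fixes the computational model. Subsection 3.2 states the result for the two methods of [7]. Subsection 3.3 gives the underlying bounds for a prescribed number of outer iterations.

### 3.1 The computational model

Let $\mathcal P(L,\alpha,D,R)$ be the class of feasible problems (1), in any dimension, that obey the bounds $L,\alpha,D$ and have a Lagrange multiplier of norm at most $R$. Each instance comes with a point $\bar x\in X$.

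In the lower bounds, an algorithm knows $f$, $X$, $\bar x$ and $\mathcal A(0)$. It accesses $\mathcal A_0$ only through *products*, that is, multiplications of a vector by $\mathcal A_0$ or its adjoint. It may be randomized and may use unlimited memory and computation. It must succeed within its budget with probability at least $2/3$ on every instance.

The algorithms in the upper bounds are deterministic. Each of their *inner iterations* uses a bounded number of products, gradients of $f$ and projections onto $X$.

### 3.2 The I-AL method and its perturbed version

We consider two rules for the gaps:

$$(\mathrm T_0)\quad g_k\le\frac{\rho\epsilon^2}{128}\ \text{ for all }k,\qquad\qquad(\mathrm T_1)\quad\sum_kg_k\le\frac{\rho\epsilon^2}{128}.$$

Rule $(\mathrm T_0)$ corresponds to the standing condition (34) of [7]. Rule $(\mathrm T_1)$ corresponds to condition (40), under which the bounds of [7] are proved. The following is their method with the inner solver left unspecified.

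**The I-AL scheme:**

**Input:** A penalty $\rho>0$, an accuracy $\epsilon>0$ and $\theta\in\{0,1\}$.

0) Set $k=0$ and $\lambda_0=0$.

1) Produce $x_k\in X$ in compliance with $(\mathrm T_\theta)$.

2) If $\|\mathcal A(x_k)\|>3\epsilon/4$, update the multiplier by (2), increase $k$ by one and return to step 1.

3) (Postprocessing.) Produce $\tilde x\in X$ with

$$\mathcal L_\rho(\tilde x,\lambda_k)-d_\rho(\lambda_k)\le\zeta:=\min\Big\{\frac{\rho\epsilon^2}{128},\frac{\epsilon^2}{8M_\rho}\Big\}.\tag{5}$$

**end**

The **modified I-AL scheme** is the same scheme applied to

$$f_\gamma:=f+\frac\gamma2\|\cdot-\bar x\|^2,\qquad\gamma:=\frac{\epsilon}{2D},$$

with $32(M_\rho+\gamma)$ in place of $8M_\rho$ in (5). By Propositions 8 and 16 of [7], in either scheme one projected gradient step from $\tilde x$ and one multiplier update yield a pair $(x,\lambda)$ with

$$\|\mathcal A(x)\|\le\epsilon,\qquad\operatorname{dist}\big(0,\nabla f(x)+\mathcal A_0^*\lambda+\mathcal N_X(x)\big)\le\epsilon.$$

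An *implementation* is any algorithm that produces the points required in steps 1 and 3. Its cost is the number of products plus the number of outer iterations. Let $\mathcal C_\theta(\rho,\epsilon)$ be the least worst-case cost of an implementation of the I-AL scheme on $\mathcal P(L,\alpha,D,R)$. Define $\widetilde{\mathcal C}_\theta(\rho,\epsilon)$ likewise for the modified scheme.

**Theorem 3** *Fix $L\ge0$ and $\alpha,D,R>0$; all constants below depend only on these numbers. There are $\epsilon_0,\rho_0>0$ such that the following statements hold for $\epsilon\le\epsilon_0$, with $\nu:=1/(\rho\epsilon)$ and $\ell:=\log(1/\epsilon)$.*

*a) If $\rho_0\le\rho\le1/\epsilon$ and $\theta\in\{0,1\}$, then*

$$\mathcal C_\theta=\Theta\Big(\frac{\nu^{3(1+\theta)/4}}{\epsilon}+\frac1{\nu\epsilon^2}\Big),\qquad\widetilde{\mathcal C}_\theta=\Theta\Big(\frac{\nu^{(1+\theta)/4}}{\epsilon}+\frac{\ell}{\nu^{1/2}\epsilon}\Big).\tag{6}$$

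*b) With infima taken over all $\rho>0$,*

$$\begin{aligned}\inf\mathcal C_1&=\Theta(\epsilon^{-8/5}),&\inf\widetilde{\mathcal C}_1&=\Theta(\epsilon^{-1}\ell^{1/2}),\\ \inf\mathcal C_0&=\Theta(\epsilon^{-10/7}),&\inf\widetilde{\mathcal C}_0&=\Theta(\epsilon^{-1}\ell^{1/3}).\end{aligned}$$

*c) The upper bounds also bound the number of inner iterations, and the lower bounds hold for linear $f$. For the modified scheme, the upper bounds need only that the original or the perturbed problem has a multiplier of norm at most $R$. The lower bounds hold even if both do.*

Three comments are in order. First, the penalties in Theorems 13 and 18 of [7] have $\nu=\Theta(\epsilon^{-1/4})$ and $\nu=\Theta(\ell^{1/2})$. For these, (6) gives $\epsilon^{-7/4}$ and $\epsilon^{-1}\ell^{3/4}$, so a better inner solver alone can remove only the factor $\log\ell$. Second, no fixed penalty and no inner solver bring either scheme down to $\mathcal O(1/\epsilon)$. Third, the bound in [7] for the modified method involves a multiplier of the perturbed problem, which depends on $\epsilon$. By c), a multiplier of (1) serves equally well.

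### 3.3 The cost of $N$ outer iterations

The following method produces a trajectory whose gaps are at most $\eta$. Its test is modeled on the a posteriori error estimator of Nochetto, Savaré and Verdi [11] for implicit Euler steps.

**The block method:**

**Input:** $\rho,\eta>0$. Every call to Solve uses $\delta=2^{-15}\eta$.

0) Set $x_0=\mathrm{Solve}(\rho,0,\bar x)$ and $k=1$.

1) For $m=1,2,4,\ldots$, compute

$$z_m=\mathrm{Solve}(m\rho,\lambda_k,x_{k-1}),\qquad S_m=m\rho\big(\|\mathcal A(x_{k-1})\|^2-\|\mathcal A(z_m)\|^2\big),$$

stopping at the first $m$ for which $S_m\ge\eta/16$ or $2m>k$.

2) If $S_m>\eta$ and $m\ge2$, replace $m$ by $m/2$.

3) Set $x_k=\cdots=x_{k+m-1}=z_m$, with multipliers given by (2). Increase $k$ by $m$ and return to step 1.

**end**

Define

$$\mathcal E(N,\Gamma):=\min\{N,\ \sqrt N+(N\Gamma)^{1/4}\}.$$

In the next three results, all implied constants are absolute.

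**Theorem 4** *Suppose that (1) is feasible and that some $\bar\lambda$ satisfies $\|\bar\lambda\|\le R$ and $d(\bar\lambda)\ge f^*-\varsigma$, where $\varsigma\ge0$. The block method has $g_k\le\eta$ for all $k$. Given an integer $N\ge1$, put $\Gamma=R^2/(\rho\eta)+N\varsigma/\eta$. There is $N'\in[N,4N]$ such that:*

*a) $\|\mathcal A(x_{N'-1})\|^2\le R^2/(\rho N)^2+(\eta+2\varsigma)/(\rho N)$;*

*b) the points $x_0,\ldots,x_{N'-1}$ are computed in $\mathcal O\big((1+D\sqrt{M_\rho/\eta})\,\mathcal E(N,\Gamma)\big)$ inner iterations.*

*If $f$ is $\gamma$-strongly convex, the method can be implemented so that the count in b) is replaced by*

$$\mathcal O\Big(\sqrt{M_\rho/\gamma}\,\big[\log(2+\gamma D^2/\eta)+\sqrt N+(N\Gamma)^{1/4}\big]\Big).\tag{7}$$

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge1$, $0<\eta\le c_0\rho\alpha^2D^2$ and $0<R\le\rho\alpha DN$, and put $\Gamma=R^2/(\rho\eta)$. There is a family of instances in $\mathcal P(0,\alpha,D,R)$, with $X$ the product of a simplex and a ball, for which the following statements hold.*

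*a) Producing a trajectory with $g_0+\cdots+g_{N-1}\le N\eta$ on this family requires $\Omega\big(\alpha D\sqrt{\rho/\eta}\;\mathcal E(N,\Gamma)\big)$ products.*

*b) Suppose also that $N\ge10$ and $\Gamma\ge(72N)^2$. Then $\|\mathcal A(x_k)\|\ge R/(36\rho N)$ whenever $k<N$ and $g_0+\cdots+g_k\le N\eta$. Moreover, for $0<\gamma\le\eta/D^2$, the problem with objective $f_\gamma$ has a multiplier of norm at most $R$.*

Under the hypotheses of Theorem 5, the two theorems match when $L\le\rho\alpha^2$. Measured in cold-started subproblems, $N$ outer iterations then cost on the order of

$$\sqrt N\ \text{ if }\Gamma\le N,\qquad(N\Gamma)^{1/4}\ \text{ if }N\le\Gamma\le N^3,\qquad N\ \text{ if }\Gamma\ge N^3.$$

Rule $(\mathrm T_1)$ leads to $\Gamma=\Theta(N^3)$. It therefore lies at the threshold beyond which warm starts save only a constant factor in the worst case.

The last result handles postprocessing in the modified scheme. It adapts the known type of lower bound for one linear system [4, 15], with control of the multipliers.

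**Proposition 6** *Suppose that $\gamma/(\rho\alpha^2)$ and $\zeta/(\gamma D^2)$ are positive and below a suitable absolute constant. There is a family of instances with linear $f$, obeying the bounds $\alpha$ and $D$, on which minimizing $f_\gamma+\frac\rho2\|\mathcal A(\cdot)\|^2$ over $X$ to gap $\zeta$ requires*

$$\Omega\big(\alpha\sqrt{\rho/\gamma}\,\log(\gamma D^2/\zeta)\big)$$

*products. Both the original and the perturbed problems have multipliers of norm $\mathcal O(D\sqrt{\rho\gamma})$.*

## 4 Basic tools

The first subsection serves the upper bounds and the second serves the lower bounds.

### 4.1 Certified steps

Call a pair $(x,\lambda)$ with $x\in X$ *certified* if $\mathcal G(x,\lambda)\le\delta$. Adding the defining inequalities of two certified pairs gives

$$\langle\lambda-\lambda',\mathcal A(x)-\mathcal A(x')\rangle\le2\delta.\tag{8}$$

A *step of length $h$* leads from a certified pair $(x,\lambda)$ to a certified pair $(x^+,\lambda^+)$ with $\lambda^+=\lambda+hu^+$. Here $u=\mathcal A(x)$ and $u^+=\mathcal A(x^+)$. Its *score* is $S=h(\|u\|^2-\|u^+\|^2)$.

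Such a step is an inexact proximal step for the dual problem [14]. For a fixed $\bar\lambda$ we use a standard potential for such steps (compare [5]):

$$\Psi(t,x,\lambda):=t^2\|\mathcal A(x)\|^2+2t\,[d(\bar\lambda)-\mathcal L_0(x,\lambda)]+\|\lambda-\bar\lambda\|^2.$$

**Lemma 7** *Every step satisfies:*

*a) $h\|u^+-u\|^2\le S+4\delta$, and in particular $S\ge-4\delta$;*

*b) both $\mathcal G(x^+,\lambda)$ and $\mathcal L_h(x,\lambda)-d_h(\lambda)$ are at most $2\delta+S/2$;*

*c) $\Psi(t+h,x^+,\lambda^+)\le\Psi(t,x,\lambda)-t^2S/h+2t\delta$ for $t\ge0$. For $t=0$, the pair $(x,\lambda)$ need not be certified.*

*Proof.* Statement a) is (8) for the two ends of the step. For b), note that

$$\mathcal L_h(x,\lambda)-\mathcal L_h(x^+,\lambda)=\mathcal G(x,\lambda)-\mathcal G(x^+,\lambda)+S/2.$$

By (4), $\mathcal L_h(x^+,\lambda)\le d_h(\lambda)+\delta$. Hence the two nonnegative quantities in b) have sum at most $2\delta+S/2$.

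For c), put $\Delta=d(\bar\lambda)-\mathcal L_0(x,\lambda)$ and define $\Delta^+$ likewise. From $\mathcal L_0(x^+,\lambda)\ge\mathcal L_0(x,\lambda)-\delta$ we get

$$\Delta^+\le\Delta-h\|u^+\|^2+\delta.$$

From $d(\bar\lambda)\le\mathcal L_0(x^+,\bar\lambda)$ we get $\Delta^+\le\langle\bar\lambda-\lambda^+,u^+\rangle$, and hence

$$\|\lambda^+-\bar\lambda\|^2+2h\Delta^++h^2\|u^+\|^2\le\|\lambda-\bar\lambda\|^2.$$

Adding $2t$ times the first inequality to the second proves c). ∎

The next lemma says that a step has a small score if a longer path from the same pair has small scores.

**Lemma 8** *Suppose that a certified pair is the start of consecutive steps of lengths $(h,2h)$ or $(h,h,h)$, each of score at most $s\ge0$. Then every step of length $2h$ from that pair has score at most $10s+24\delta$.*

*Proof.* Let $u$ and $u'$ be the residuals at the start and the end of the path. Write its final multiplier as $\lambda+3h\bar u$, so that $\bar u$ is the length-weighted average of the residuals after each step. The scores and Lemma 7(a) give

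$$h(\|u\|^2-\|u'\|^2)\le3s,\qquad h\|\bar u-u'\|^2\le s+4\delta.$$

Let $\hat u$ be the residual after the step of length $2h$, and put $e=u'-\hat u$. By (8),

$$\langle u'+2e+3(\bar u-u'),e\rangle=\langle3\bar u-2\hat u,e\rangle\le2\delta/h.$$

Therefore

$$\|u'\|^2-\|\hat u\|^2=2\langle u',e\rangle-\|e\|^2\le\frac{4\delta}h-5\|e\|^2+6\|\bar u-u'\|\|e\|\le\frac{4\delta}h+2\|\bar u-u'\|^2.$$

The score in question is thus at most $6s+8\delta+4(s+4\delta)$. ∎

### 4.2 Linear systems with many right-hand sides

Let $U$ be a uniformly distributed $n\times n$ orthogonal matrix, and let $C$ consist of the first $l$ columns of the identity. For $0<\sigma\le1/2$, define

$$r=1-\sigma,\qquad B=I-rU,\qquad\beta=\tfrac14\sqrt{1-r^2},\qquad H=\beta B^{-1}C.\tag{9}$$

The matrix $B$ is normal, $\|B\|\le2$ and $\|B^{-1}\|\le1/\sigma$. The system $Bw=\beta Cy$ has the solution $w=Hy$.

The next proof conditions a random matrix on the answers to adaptive queries, as in [2, 4]. It also uses the classical Möbius transform of a contraction [17].

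**Lemma 9** *Fix $l,q,\sigma$ and $0<\tau\le1/100$, and let $n$ be sufficiently large. Consider any algorithm that makes at most $q$ products with $U$ or $U^T$ and returns a matrix $W\in\Re^{n\times l}$. With probability at least $9/10$, both of the following hold:*

*a) $\|y\|/5\le\|Hy\|\le\|y\|/3$ for all $y\in\Re^l$;*

*b) if $\mathcal Z$ is a subspace of $\operatorname{range}(W)\times\Re^l$ whose elements $(w,y)$ satisfy $\|Bw-\beta Cy\|\le\tau\sigma\|y\|$, then*

$$\dim\mathcal Z\cdot\log\frac1{40\tau}\le2\sigma(q+l).\tag{10}$$

*Proof.* Condition on the internal randomness of the algorithm, and append the products of $U$ with the columns of $W$. By orthogonalizing the queries and padding if necessary, we may assume that the algorithm learns exactly $q'=q+l$ pairs $(v_j,Uv_j)$, with orthonormal $v_j$. A *forward* query chooses $v_j$ and receives $Uv_j$. A *backward* query chooses $Uv_j$ and receives $v_j$. The range of $V=[v_1,\ldots,v_{q'}]$ contains that of $W$.

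Given the past, $U$ is uniform among the orthogonal matrices that agree with the answers. Each answer is therefore uniform on the unit sphere of a subspace of dimension at least $n-q'$. Its inner product with any previously determined vector of norm at most one has second moment at most $1/(n-q')$. Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$, uniformly over algorithms.

First apply this observation to the algorithm that multiplies a column $c$ of $C$ repeatedly by $U$. If $U^{t-1}c=v_t+o(1)$, then $U^tc=Uv_t+o(1)$ is asymptotically orthogonal to $v_1,\ldots,v_t$ and to the columns of $C$. By induction, $C^TU^tC=o(1)$ for each $t\ge1$. Expanding $B^{-1}=\sum_{t\ge0}r^tU^t$ gives

$$H^TH=I/16+o(1),\qquad C^TUH=o(1).\tag{11}$$

This proves a).

Return to the given algorithm, and put

$$Q=I-CC^T,\qquad T=V^TQUV,\qquad F=C^TUV,\qquad\Phi=(I-rT^T)^{-1}(T^T-rI).$$

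If query $j$ is forward, then $T_{ij}=o(1)$ for $i\le j$. If it is backward, then $T_{ji}=o(1)$ for $i\le j$. Replace these entries by zero. Every leading principal submatrix of the resulting matrix has a zero last column or a zero last row, so by induction all its eigenvalues vanish. Since $\|T\|\le1$, continuity of determinants yields

$$|\det\Phi|=r^{q'}+o(1).\tag{12}$$

For every $z$ we have $\|Tz\|^2\le\|z\|^2-\|Fz\|^2$, and hence

$$\|(I-rT)z\|^2-\|(T-rI)z\|^2=(1-r^2)(\|z\|^2-\|Tz\|^2)\ge(1-r^2)\|Fz\|^2.$$

It follows that

$$\|\Phi\|\le1,\qquad\|(I-rT^T)^{-1}F^T\|\le(1-r^2)^{-1/2}.\tag{13}$$

Now take $(w,y)\in\mathcal Z$, and write $w=Vz$ and $e=Bw-\beta Cy$. From $Qw=rQUw+Qe$ and $w=Hy+B^{-1}e$ we obtain

$$(T^T-rI)z=V^TU^TQe-rF^TFz,\qquad Fz=C^TUHy+C^TUB^{-1}e.$$

Since $B$ is normal and commutes with $U$, we have $\|C^TUB^{-1}\|=\|H\|/\beta\le\frac43(1-r^2)^{-1/2}$. Using (11), (13) and $1-r^2\ge\sigma$, we find, with probability tending to one and for all such pairs at once,

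$$\|\Phi z\|\le\frac{\|e\|}\sigma+\frac{\|Fz\|}{\sqrt{1-r^2}}\le\frac{7\|e\|}{3\sigma}+o(1)\|y\|\le3\tau\|y\|.$$

On the other hand, $\|z\|=\|w\|\ge(1/5-\tau)\|y\|$. Thus $\|\Phi z\|\le20\tau\|z\|$ on a subspace of dimension $\dim\mathcal Z$. As $\Phi$ is a contraction, (12) gives $r^{q'}/2\le(20\tau)^{\dim\mathcal Z}$ with probability tending to one. Since $\log(1/r)\le2\sigma$, this implies (10) when $\dim\mathcal Z\ge1$. The case $\dim\mathcal Z=0$ is trivial. ∎

## 5 Complexity analysis

We prove Theorem 4, then Theorem 5 and Proposition 6, and finally Theorem 3.

### 5.1 Analysis of the block method

**Proof of Theorem 4:** By (4), each trial in step 1 is a step of length $m\rho$ and score $S_m$. Call the $m$ iterations assigned in step 3 a *block* of size $m$.

The initial point and the blocks of size one have gap at most $\delta$. A larger block has score at most $\eta$. By Lemma 7(b), $\mathcal G(z_m,\cdot)\le\eta$ at both $\lambda_k$ and $\lambda_{k+m}$. By convexity the same holds at the multipliers between them. The first inequality in (4) now shows that all gaps are at most $\eta$.

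*Grouping the blocks.* Call a block *short* if step 2 halved it, *productive* if its score is at least $\eta/16$, and *full* otherwise. Short blocks have score less than $\eta/16$. A block starting at $k$ has $m\le k$. It has $2m\le k$ if it is short, and $2m>k$ if it is full.

Consider a short block of size $m$. Its rejected trial has score greater than $\eta>10\eta/16+24\delta$. By Lemma 8 with lengths $(h,2h)$, the next execution of step 1 reaches a score of at least $\eta/16$ at some size at most $2m$. The next block is therefore productive of size at most $2m$, or short of size at most $m$. By Lemma 8 with lengths $(h,h,h)$, three consecutive short blocks cannot have equal sizes.

The trajectory after $x_0$ thus splits into full blocks and *runs*. A run is a possibly empty list of short blocks followed by one productive block. Consider a run that starts at $k$ and has total size $J$. Let $m_i$ be the sizes of its short blocks, and let $m_*$ and $S$ be the size and score of its productive block. The $m_i$ are nonincreasing powers of two, each occurring at most twice, and $m_*\le2\min_im_i$. Hence

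$$J\le3k,\qquad\sum_i\frac1{m_i}\le\frac8{m_*},\qquad\sum_i\sqrt{m_i}+\sqrt{m_*}=\mathcal O(\sqrt J).\tag{14}$$

Let $N'$ be the first index at least $N$ at which a run or a full block starts. Then $N'\le4N$.

*The potential.* At block boundaries put $\Psi_k=\Psi(\rho k,x_{k-1},\lambda_k)$. Lemma 7(c) gives $\Psi_1\le R^2$. Since $m\le k$, it also gives

$$\Psi_{k+m}-\Psi_k\le-\rho k^2(S_m-2\delta)/m.$$

By Lemma 7(a), a full block increases the potential by at most $12\rho k\delta$. The starting indices of full blocks grow by a factor of at least $3/2$. Those before $N'$ therefore contribute at most $36\rho N\delta$ in total.

By (14), the short blocks of a run add at most $768\rho k^2\delta/m_*$. Its productive block subtracts at least $\rho k^2(S-2\delta)/m_*$. Since $770\delta\le\eta/32\le S/2$, the run decreases the potential by at least $\rho k^2S/(2J)$.

Weak duality gives $\Psi_k\ge(\rho k)^2\|\mathcal A(x_{k-1})\|^2-2\rho k(\varsigma+\delta)$. Summing up to $N'$, we obtain

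$$(\rho N')^2\|\mathcal A(x_{N'-1})\|^2+\frac\rho2\sum_{\rm runs}\frac{k^2S}J\le R^2+36\rho N\delta+2\rho N'(\varsigma+\delta).$$

This proves a). It also shows that $\sum_{\rm runs}k^2S/(\eta J)=\mathcal O(\Gamma+N)$. Since $J\le3k$, we have $\sum_{\rm runs}Jk^{-2/3}=\mathcal O(N^{1/3})$. Hölder's inequality now gives

$$\sum_{\rm runs}\sqrt J\Big(\frac S\eta\Big)^{1/4}\le\Big(\sum_{\rm runs}\frac{k^2S}{\eta J}\Big)^{1/4}\Big(\sum_{\rm runs}\frac J{k^{2/3}}\Big)^{3/4}=\mathcal O\big(\sqrt N+(N\Gamma)^{1/4}\big).\tag{15}$$

*The cost.* We have $M_{m\rho}\le mM_\rho$. By Corollary 2(a), all trials for a block of size $m$ together cost $\mathcal O(\sqrt m)$ units of $1+D\sqrt{M_\rho/\eta}$ iterations. The full blocks need $\mathcal O(\sqrt N)$ units. The runs are bounded by (14) and (15), because $S\ge\eta/16$. The total is also $\mathcal O(N)$ units, since $\sum\sqrt m\le4N$. This proves b).

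In the strongly convex case use Corollary 2(b), with a unit of $\sqrt{M_\rho/\gamma}$ iterations. Step 0 accounts for the logarithm in (7). By Lemma 7(b) and strong convexity, a trial needs $\mathcal O(\log(2+\max\{S_m,0\}/\eta))$ rounds. In particular, an absolute number of rounds suffices when $S_m\le\eta$.

If a trial with $m\ge2$ exceeds that number, step 2 is certain to reject it, so we abort it without changing the trajectory. Only a productive block of size one can take more rounds. A run therefore costs $\mathcal O(\sqrt J+\log(2+S/\eta))=\mathcal O(\sqrt J(S/\eta)^{1/4})$ units, and (15) proves (7). ∎

### 5.2 The hard instances

Put $b=\alpha D/9$ and substitute

$$x=(D/3)x',\qquad\mathcal A(x)=b\mathcal A'(x'),\qquad f(x)=\rho b^2f'(x'),\qquad\lambda=\rho b\lambda'.$$

Theorem 5 and Proposition 6 are invariant under this change. We therefore assume that $\rho=1$ and $\alpha=D=3$.

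Both families below are indexed by the orthogonal matrices $U$, of any order, that satisfy Lemma 9(a). Each product with $\mathcal A_0$ or its adjoint can be simulated by one product with $U$ or $U^T$. Given an algorithm with budget $q$, take $n$ large and $U$ uniform, and stop the algorithm after $q$ products. With probability at least $3/5$, the instance belongs to the family and the algorithm succeeds. Hence there is an outcome on which it succeeds and both conclusions of Lemma 9 hold. We argue on such an outcome.

**Proof of Theorem 5:** *The instance.* Let $\Lambda=10^9$ and define

$$v=\frac R{9N},\quad K=\max\Big\{1,\min\Big\{N,\Big\lfloor v\sqrt{\tfrac N{2\eta}}\Big\rfloor\Big\}\Big\},\quad G=\frac{Nv^2}{K^2},\quad\sigma=\Lambda\sqrt{\frac{K\eta}N}.$$

Then $v\le1$ and $\sqrt{KN}=\Theta(\mathcal E(N,\Gamma))$. Either $G\ge2\eta$ or $K=1$. Since $\sigma\le3\Lambda\sqrt{c_0}$, the choice of $c_0$ makes $\sigma$ as small as we need.

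Use (9) with $l=K+1$, indexing the coordinates of $\Re^l$ by $0,\ldots,K$. For $p$ in the unit simplex of $\Re^l$, put $s(p)=v\sum_i(1-i/K)p_i$. Define

$$X=\{(s(p),p,w):p\text{ in the simplex},\ \|w\|\le1\},$$

$$f(s,p,w)=G\sum_ii^2p_i,\qquad\mathcal A(s,p,w)=(s,\ Bw-\beta Cp),\qquad\bar x=(0,e_K,0).$$

The diameter of $X$ and $\|\mathcal A_0\|$ are at most $3$. The only feasible point is $x^*=(0,e_K,He_K)$. The identity

$$Gi^2+2Nv\,s(e_i)=GK^2+G(K-i)^2\tag{16}$$

shows that $(2Nv,0)$ is a Lagrange multiplier. Its norm is $2R/9$.

*The multiplier of the linear system.* Consider a trajectory as in a). Write $x_k=(s_k,p_k,w_k)$ and $\lambda_k=(\xi_k,\mu_k)$. Define

$$\psi(p,\xi)=G\sum_ii^2p_i+\xi s(p)+\tfrac12s(p)^2,\qquad c_k=\psi(p_k,\xi_k)-\min_p\psi(p,\xi_k).$$

Then

$$\mathcal L_1(x,\lambda)=\psi(p,\xi)+\tfrac12\|\mu+B(w-Hp)\|^2-\tfrac12\|\mu\|^2.$$

For each $p$, the vectors $B(w-Hp)$ with $\|w\|\le1$ cover the ball of radius $\sigma/2$ about the origin. Hence

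$$g_k\ge c_k+\tfrac12\|\mu_{k+1}\|^2-\tfrac12(\|\mu_k\|-\sigma/2)_+^2.\tag{17}$$

Sum (17), using $t^2-(t-\sigma/2)_+^2\ge\min\{t^2,\sigma t/2\}$ for $t\ge0$. This gives

$$\sum_{k<N}c_k+\tfrac12\|\mu_N\|^2+\tfrac12\sum_{k<N}\min\{\|\mu_k\|^2,\sigma\|\mu_k\|/2\}\le N\eta.$$

Treating the two cases of the minimum separately, we conclude that

$$\sum_{k<N}c_k\le N\eta,\qquad\|\mu_N\|\le\sqrt{2N\eta},\qquad\sum_{k<N}\|\mu_k\|\le N\Big(\sqrt{2\eta}+\frac{4\eta}\sigma\Big).\tag{18}$$

*The clock.* Put

$$\kappa=\frac1{2N},\qquad t_k=\frac{v\xi_k}{2GK},\qquad b_k=\sum_ii\,p_{ki},\qquad a_k=\Big(\sum_i(i-t_k)^2p_{ki}\Big)^{1/2}.$$

The update of $\xi_k$ reads $t_{k+1}=t_k+\kappa(K-b_k)$. Thus $0\le t_k\le K/2$ for $k\le N$.

Up to a term independent of $p_k$, the value $\psi(p_k,\xi_k)/G$ equals $a_k^2+\kappa(K-b_k)^2$. At the vertex with index $\lceil t_k\rceil$, this expression is at most $1+\kappa(K-t_k)^2$. Since $|b_k-t_k|\le a_k$ and $2\kappa K\le1$, we get $c_k/G\ge a_k^2-a_k-1$. Consequently,

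$$a_k^2\le2c_k/G+3.\tag{19}$$

If $G\ge2\eta$, then (18) and (19) give $\sum_{k<N}a_k^2\le4N$. If $K=1$, the same bound holds because $a_k\le1$.

Define the ideal clock by $\hat t_0=0$ and $\hat t_{k+1}=\hat t_k+\kappa(K-\hat t_k)$. For $k<N$ its increments lie between $K/(4N)$ and $K/(2N)$. We have

$$t_{k+1}-\hat t_{k+1}=(1-\kappa)(t_k-\hat t_k)+\kappa(t_k-b_k).$$

Therefore $|t_k-\hat t_k|\le\kappa\sum_{i<N}a_i\le1$ for $k\le N$.

*Extracting many solutions.* For $0\le j\le K$ and $0\le k<N$, put

$$\omega_{jk}=\min\{1,(5-|j-\hat t_k|)_+\}.$$

These weights do not depend on $U$. They satisfy

$$\sum_j\omega_{jk}\le10,\qquad\sum_k\omega_{jk}\le\frac{41N}K,\qquad\sum_j|\omega_{jk}-\omega_{j,k-1}|\le\frac{6K}N\quad(k\ge1).\tag{20}$$

Let $W$ and $Y$ have the columns $W_j=\sum_k\omega_{jk}w_k$ and $Y_j=\sum_k\omega_{jk}p_k$. The matrix $W$ is computed from the output without further products, and it is the matrix to which we apply Lemma 9. Put $E=BW-\beta CY$.

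We have $\omega_{jk}=1$ when $|j-t_k|\le3$. Chebyshev's inequality and (20) give

$$\operatorname{tr}Y\ge\sum_{k<N}(1-a_k^2/9)\ge N/2,\qquad\|Y\|_F^2\le410N^2/K.$$

The singular values of $Y$ thus sum to at least $N/2$. Those below $N/(8K)$ contribute at most $N/4$. By the Cauchy–Schwarz inequality, at least $K/6560$ singular values are at least $N/(8K)$.

The columns of $E$ are $E_j=\sum_k\omega_{jk}(\mu_{k+1}-\mu_k)$. Summation by parts, (18), (20) and $1\le K\le N$ give

$$\sum_j\|E_j\|\le10\sqrt{2N\eta}+6K\Big(\sqrt{2\eta}+\frac{4\eta}\sigma\Big)\le50\sqrt{KN\eta}=\frac{50\sigma N}\Lambda.$$

The left side bounds the sum of the singular values of $E$. At most $40000K/\Lambda\le K/13120$ of them therefore exceed $\sigma N/(800K)$.

Intersecting the corresponding right singular subspaces of $Y$ and $E$, we obtain a subspace of dimension at least $K/13120$ on which

$$\|Yz\|\ge\frac N{8K}\|z\|,\qquad\|Ez\|\le\frac\sigma{100}\|Yz\|.$$

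Apply (10) with $\tau=1/100$ to its image under $z\mapsto(Wz,Yz)$. This gives $q+K+1\ge K/(30000\sigma)$. For small $c_0$ it follows that $q=\Omega(K/\sigma)=\Omega(\sqrt{KN/\eta})$, which proves a).

*Statement b).* Its hypotheses give $v^2\ge64\eta$, $K\ge10$ and $G\ge2\eta$. Summing (17) up to $k$ gives $c_k\le N\eta$. Then (19) yields $a_k^2\le K^2/32+3\le K^2/16$. Hence $b_k\le3K/4$ and $s_k\ge v/4=R/(36N)$.

For the perturbed problem take $\lambda^*=(2Nv,\mu^*)$ with $\mu^*=-\gamma B^{-T}He_K$. At $x^*$, the $w$-gradient of the perturbed Lagrangian vanishes. Its $p$-gradient, after substituting $s=s(p)$, is the vector in (16) plus $\gamma H^THe_K$. The added entries have magnitude at most $\gamma/9<G/2$, so the smallest coordinate is still the one indexed by $K$. Thus $\lambda^*$ is a multiplier. Finally, $\|\mu^*\|\le\eta/\sigma\le\sqrt{N\eta}\le Nv$, so $\|\lambda^*\|\le R/3$. ∎

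**Proof of Proposition 6:** Use (9) with $l=1$, and put $r'=1-\sigma/2$, $B'=I-r'U$ and $y=\beta C$. For small $\gamma$ we can choose $\sigma=\Theta(\sqrt\gamma)$ so that

$$\gamma=(r'/r-1)(1-rr')=\frac{\sigma^2(3-\sigma)}{4(1-\sigma)}.$$

Let $X$ be the unit ball, and define

$$\bar x=0,\qquad\mathcal A(w)=B'w-y,\qquad f(w)=-(r'/r-1)\langle y,w\rangle.$$

Since $\|B'^{-1}B\|\le2$, the point $w^*=B'^{-1}y$ has norm at most $2/3$ and is feasible. The vectors

$$(r'/r-1)B'^{-T}y\qquad\text{and}\qquad(r'/r-1)B'^{-T}y-\gamma B'^{-T}w^*$$

are multipliers of the original and the perturbed problems. Both have norm $\mathcal O(\sigma)$, because $\|B'^{-T}y\|=\|w^*\|$ and $\|B'^{-1}\|\le2/\sigma$.

Expanding the squares shows that

$$f_\gamma(w)+\tfrac12\|\mathcal A(w)\|^2=\frac{r'}{2r}\|Bw-y\|^2+\text{constant}.$$

As $B^{-1}y\in X$, a point $w$ with gap at most $\zeta$ satisfies $\|Bw-y\|\le\sqrt{2\zeta}$. Apply (10) with $W=w$ and $\tau=\sqrt{2\zeta}/\sigma$ to the line spanned by $(w,1)$. This gives

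$$q+1\ge\frac1{2\sigma}\log\frac\sigma{40\sqrt{2\zeta}},$$

which is the claimed bound. ∎

### 5.3 Analysis of the two schemes

**Proof of Theorem 3:** *Upper bounds.* Let $1\le\rho\le1/\epsilon$. Run the block method, on $f$ or on $f_\gamma$, with

$$N=\lceil2(R+D)\nu\rceil,\qquad\eta=\frac{\rho\epsilon^2}{128(4N)^\theta}.$$

If the problem being solved has a multiplier of norm at most $R$, Theorem 4 applies with $\varsigma=0$. For the perturbed problem we may instead use a multiplier of (1) with $\varsigma=\epsilon D/4$, because $0\le f_\gamma-f\le\epsilon D/4$ on $X$.

In both cases, Theorem 4(a) gives

$$\|\mathcal A(x_{N'-1})\|^2\le\epsilon^2\Big(\frac14+\frac1{128}+\frac14\Big)<\frac{9\epsilon^2}{16}.$$

The scheme thus reaches step 3 within $4N$ outer iterations and obeys $(\mathrm T_\theta)$.

Here $N=\Theta(\nu)$, $\Gamma=\Theta(\nu^{2+\theta})$ and $M_\rho=\Theta(\rho)$. In particular, $\sqrt N+(N\Gamma)^{1/4}=\Theta(\nu^{(3+\theta)/4})$.

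For the I-AL scheme, $\sqrt{M_\rho/\eta}=\Theta(\nu^{\theta/2}/\epsilon)$. Theorem 4(b) gives the first term in (6), and Corollary 2(a) with $\delta=\zeta$ gives the second.

For the modified scheme, $\sqrt{(M_\rho+\gamma)/\gamma}=\Theta(\nu^{-1/2}/\epsilon)$. Bound (7), together with Corollary 2(b) for step 3, gives the expression in (6), since both logarithms are $\mathcal O(\ell)$. In either scheme the $4N=\mathcal O(1/\epsilon)$ outer iterations do not affect the order.

*Lower bounds for steps 1 and 2.* Suppose that $\nu\ge360/R$, and put

$$N=\lfloor R\nu/36\rfloor,\qquad\eta=\frac{\rho\epsilon^2}{64N^\theta}.$$

Let $D'=D$ for the I-AL scheme. For the modified scheme let

$$D'=\min\{D,\sqrt{\eta/\gamma}\}=\Theta(\nu^{-(1+\theta)/2}).$$

We apply Theorem 5 with $D'$ in place of $D$. We have $N\ge10$, $\Gamma\ge(72N)^2$, $\Gamma=\Theta(\nu^{2+\theta})$ and $\rho N\ge R/(72\epsilon)$. All hypotheses therefore hold once $\alpha D'/\epsilon$ exceeds an absolute constant. For the I-AL scheme this is true for small $\epsilon$. For the modified scheme it is true if $\nu^{1+\theta}\le c\epsilon^{-2}$, for a suitable constant $c>0$.

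Under $(\mathrm T_\theta)$, the gaps with index less than $N$ sum to at most $N\eta/2$. In the modified scheme $0\le f_\gamma-f\le\eta/2$ on $X$, so passing from $f_\gamma$ to $f$ changes each gap by at most $\eta/2$. In both schemes, the corresponding gaps for $f$ sum to at most $N\eta$.

By Theorem 5(b), $\|\mathcal A(x_k)\|\ge\epsilon$ for $k<N$, so the scheme performs at least $N$ outer iterations. By Theorem 5(a), it needs

$$\Omega\big(D'\sqrt{\rho/\eta}\;\nu^{(3+\theta)/4}\big)$$

products. This is the first term of each expression in (6).

*Lower bounds for step 3.* Suppose that the problem being solved has a multiplier of norm at most $\rho\epsilon/2$. Then $\|\nabla d_\rho(0)\|\le\epsilon/2$, and (3) gives $\|\mathcal A(x_0)\|\le5\epsilon/8$. The scheme must therefore solve its first subproblem to gap $\zeta$.

For the I-AL scheme, apply Theorem 5(a) with $N=1$, $\eta=\zeta$ and multiplier bound $\min\{R,\rho\epsilon/2\}$. For every $\rho>0$ and small $\epsilon$, it gives

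$$\Omega(\sqrt{\rho/\zeta})=\Omega(\rho/\epsilon)=\Omega(\nu^{-1}\epsilon^{-2}).$$

For the modified scheme, suppose that $\nu\le\epsilon^{-1/4}$, and apply Proposition 6 with diameter bound $\rho^{-1/2}\le D$. The two ratios in its hypothesis are $\mathcal O(\epsilon)$. The multipliers have norm $\mathcal O(\sqrt\epsilon)$, which is at most $\min\{R,\rho\epsilon/2\}$ for small $\epsilon$. The resulting lower bound is $\Omega(\ell\nu^{-1/2}/\epsilon)$.

Choose $\rho_0\ge\max\{1,c^{-1/2}\}$. In the range of a), each term in (6) has now been proved to be a lower bound or is dominated by the other term. This proves a).

*Optimizing the penalty.* For the I-AL scheme, the lower bound in (6) holds for all $\nu>0$. Its order is smallest at $\nu=\epsilon^{-2/5}$ for $\theta=1$, and at $\nu=\epsilon^{-4/7}$ for $\theta=0$.

For the modified scheme, the lower bound holds for all $\nu\le\epsilon^{-1/4}$. Its order is smallest at $\nu=\ell$ for $\theta=1$, and at $\nu=\ell^{4/3}$ for $\theta=0$. These four choices lie in the range of a) and give the orders in b).

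It remains to exclude larger $\nu$ in the modified scheme. If $\epsilon^{-1/4}<\nu\le c\epsilon^{-2}$, the bound for $(\mathrm T_0)$ gives cost $\Omega(\epsilon^{-17/16})$. It also applies to the stronger rule $(\mathrm T_1)$.

If $\nu>c\epsilon^{-2}$, take

$$X=[0,\epsilon/\alpha],\qquad\bar x=0,\qquad\mathcal A(x)=\alpha x,\qquad f(x)=-R\alpha x/2.$$

Both the original and the perturbed problem have the multiplier $R/2$, and $\lambda_k\le k/\nu$. For $k+1\le R\nu/4$ and small $\epsilon$, the subproblem objective is decreasing on $X$. Its exact residual is then $\epsilon$, and (3) gives $|\mathcal A(x_k)|\ge7\epsilon/8$. The scheme therefore performs $\Omega(\epsilon^{-2})$ outer iterations. This proves b).

The algorithms and instances used above have the properties stated in c). ∎

## 6 Concluding remarks

Under $(\mathrm T_1)$, the order $\epsilon^{-8/5}$ does not require the block method. Until termination, Theorem 25 of [7], with the constants in the proof of their Theorem 10, gives $f^*-d_\rho(\lambda_k)\le3R^2/(\rho(k+1))$. The proof of their Lemma 22 shows that each unsuccessful iteration increases $d_\rho$ by more than $3\rho\epsilon^2/16$. Hence $2N$ unsuccessful iterations force $N<4R\nu$. Spreading the tolerance evenly over $\mathcal O(\nu)$ iterations and cold-starting Nesterov's method then attains the first expression in (6) with $\theta=1$. After retuning, their original algorithm is an optimal implementation of the I-AL scheme under $(\mathrm T_1)$.

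Theorem 3 concerns one run with a fixed penalty, the update (2), and objective-gap tests in both steps 1 and 3. It does not cover restarts with several penalties, such as the guess-and-check procedures of [7]. It is also consistent with the $\mathcal O(1/\epsilon)$ methods of [16], which use different tests. Theorem 5 does not involve postprocessing. Within its parameter range, it applies to any fixed-penalty method with the update (2) whose tests bound the average objective gap.
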